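\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{definition*}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\llip}{\mathcal{L}_{\mathrm{lip}}}
\newcommand{\lbv}{\mathcal{L}_{\mathrm{BV}}}
\newcommand{\luni}{\mathcal{L}_{\mathrm{uni}}}
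\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Optimal Horizon-Free Algorithms for Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online omnipredictor issues one stream of forecasts that lets every decision maker, whatever their loss, compete with a hypothesis class $\Hc$. Okoroafor, Kleinberg, and Kim achieved regret $O(\sqrt{T\log(|\Hc|T)})$ for all Lipschitz losses. We remove the horizon $T$ from this bound. On every sequence, and for every $1$-Lipschitz loss $\ell$ simultaneously, our forecaster has expected regret
\[
O\Big(\sqrt{L^*_\ell\log|\Hc|}+\log|\Hc|\Big),
\]
where $L^*_\ell\le T$ is the total loss of the best hypothesis for $\ell$. Up to an absolute constant, this is the optimal regret for a single loss that is known in advance. The realized regret against an adaptive adversary obeys the same bound with $\log\log T$ added to $\log|\Hc|$, and this addition is necessary. For all bounded variation losses and infinite $\Hc$ we obtain the optimal bound $O(\sqrt{dL^*_\ell}+d)$, where $d$ is the Littlestone dimension of the thresholded class. For proper and convex losses the algorithm can be made oracle-efficient. Offline, we improve the sample complexity from $\tilde O(d/\eps^2)$ to $\tilde O(d(L^*_\ell+\eps)/\eps^2)$, where $d$ is now the VC dimension and $L^*_\ell$ is the optimal risk.
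\end{abstract}

\section{Introduction}

A forecast of a binary event is often used by many decision makers, whose loss functions the forecaster does not know. \citet{GKRSW} formalized the goal of serving all of them at once as \emph{omniprediction}, and \citet{GJRR} brought it to the online setting. In round $t$, the forecaster sees a context $x_t$, draws a forecast $p_t\in[0,1]$ from a distribution $P_t$ of its choice, and then sees an outcome $y_t\in\{0,1\}$. A decision maker with loss $\ell$ takes the forecast at face value and plays a best response $k_\ell(p_t)$, where
\[
k_\ell(p)\in\arg\min_{a\in[0,1]}\ (1-p)\,\ell(a,0)+p\,\ell(a,1).
\]

\begin{definition*}
For a loss $\ell$ and a hypothesis $h:\X\to[0,1]$, let
\[
L(\ell,h)=\sum_{t=1}^T\ell(h(x_t),y_t),\qquad
\Reg(\ell,h)=\sum_{t=1}^T\E_{p\sim P_t}\big[\ell(k_\ell(p),y_t)\big]-L(\ell,h).
\]
The \emph{realized} regret is defined in the same way, with the draw $p_t$ in place of the expectation.
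\end{definition*}

The central result of \citet{OKK} is that one forecaster can serve all Lipschitz losses at nearly the worst-case rate for one loss.

\begin{theorem*}[{\citealp[Theorem 5.1]{OKK}}]
For every finite class $\Hc$ there is a forecaster with regret $O(\sqrt{T\log(|\Hc|T)})$ for all $1$-Lipschitz losses and all $h\in\Hc$.
\end{theorem*}

A learner who knows its loss, however, does far better than the worst case when $\Hc$ contains a good hypothesis. With $L^*_\ell=\inf_{h\in\Hc}L(\ell,h)$, it can guarantee regret $O(\sqrt{L^*_\ell\log|\Hc|}+\log|\Hc|)$ \citep{CFHHSW,FS}. The horizon plays no role in this \emph{small-loss} bound. If some hypothesis is perfect, a decision maker who learns alone loses $O(\log|\Hc|)$ over all time, while the theorem above allows one who relies on the shared forecasts to lose $\sqrt T$. The later bounds that we know of for the full Lipschitz class also grow at least as $\sqrt T$ (see the comparison table of \citealp{LLR}). \emph{Can one stream of forecasts give every decision maker the small-loss guarantee of learning alone?}

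\paragraph{Our Contributions.}
We show that it can, at the cost of an absolute constant.
\begin{itemize}
\item \textbf{Merging Learners for All Costs.} We combine online classifiers, one for each trade-off between false positives and false negatives, into a single forecaster. The overhead at each trade-off depends only on the loss incurred there.
\item \textbf{Optimal Online Omniprediction.} For all Lipschitz losses and any finite class of real-valued hypotheses, we obtain regret $O(\sqrt{L^*_\ell\log|\Hc|}+\log|\Hc|)$.
\item \textbf{Infinite Classes and Oracle-Efficiency.} We obtain the optimal small-loss bound for all bounded variation losses in terms of the Littlestone dimension. For proper and convex losses, an online weak agnostic learner with only a worst-case guarantee suffices.
\item \textbf{Offline Omnipredictors.} We learn a single predictor whose excess risk moves from $\tilde O(\sqrt{d/n})$ down to $\tilde O(d/n)$ as the optimal risk decreases, separately for each loss.
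\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:overview} states the results and explains the main ideas, and Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim}--\ref{sec:base} build the general reduction. Sections~\ref{sec:lip}--\ref{sec:offline} prove the three main theorems, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Overview of Contributions}\label{sec:overview}

\paragraph{Basic Preliminaries.}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. As in earlier work, best responses are assumed to exist. Ties may be broken in any fixed way. Subtracting $\min_a\ell(a,y)$ from $\ell(\cdot,y)$ changes neither best responses nor regret, so we always normalize $\min_a\ell(a,y)=0$ for both $y$. For a nonnegative loss this can only decrease $L(\ell,h)$. Let $\Delta\ell(a)=\ell(a,1)-\ell(a,0)$. We consider three classes.
\begin{itemize}
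\item $\llip$ contains the losses that are $1$-Lipschitz in $a$. They take values in $[0,1]$, and need not be convex or proper.
\item $\lbv\supset\llip$ contains the bounded losses for which $\Delta\ell$ has total variation at most $2$.
\item $\luni$ contains the $[0,1]$-valued losses that are unimodal (quasi-convex) in $a$ for each $y$. This includes all $[0,1]$-valued proper losses and convex losses.
\end{itemize}
We let $\Th$ be the set of monotone maps $[0,1]\to\{0,1\}$, in either direction and including the constants.

\subsubsection{Merging Learners for All Costs}

Once a best response is applied, every loss becomes a mixture of classification losses in which a false positive costs $v$ and a false negative costs $1-v$. The decision at cost $v$ is made by comparing $p_t$ with $v$. We therefore run a learner for each cost on a grid, and look for one forecast whose decisions are nearly as good as those of every learner.

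Two things stand in the way of a horizon-free bound. The grid must become finer as losses accumulate, and costs near $0$ and $1$ span an unbounded number of orders of magnitude. A single potential function over the whole grid pays for both. Our forecast is instead a weighted median, which turns out to control a whole family of potentials at once, one localized around each cost (Lemma~\ref{lem:median}). Each cost then pays only for its own neighborhood. The median also leaves a negative term that grows with the distance from the forecast, and this term pays for the fineness of the grid.

\subsubsection{Optimal Online Omniprediction}

It remains to say what the learner at each cost competes with. The relevant classifiers are the level sets $\one[\Delta\ell(h(x))\le s]$. These cannot be learned in the worst case, since they include all thresholds on the line, and rounding $h$ to precision $1/T$ would bring back $\log T$. However, we only need their regret to be small \emph{on average over $s$}. We give a learner on dyadic intervals whose regret depends on the geometry of the level set and on the amount of data near its boundary. For a Lipschitz loss, both quantities have the right averages.

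\begin{result}\label{res:lip}
Let $\Hc$ be a finite class of functions $\X\to[0,1]$ and let $\kappa=\ln(2|\Hc|)$. There is a forecaster, which is not told $T$ and uses $|\Hc|\cdot\poly(t)$ operations on reals in round $t$, with the following properties.
\begin{itemize}
\item For every $T$, every sequence, every $\ell\in\llip$ and every $h\in\Hc$,
\[
\Reg(\ell,h)\lesssim\sqrt{\kappa\,L(\ell,h)}+\kappa .
\]
\item Let $T\ge3$ and $\delta\le1/2$. Against any adaptive adversary, with probability $1-\delta$, the realized regret satisfies the same bound for all $\ell$ and $h$, with $\kappa$ replaced by $\kappa+\ln\frac{\ln T}{\delta}$.
\end{itemize}
\end{result}

The first bound is optimal, and so is the dependence on $T$ in the second (Proposition~\ref{prop:lower}).

\subsubsection{Infinite Classes and Oracle-Efficiency}

The merging step accepts other learners as well. Call a possibly randomized online algorithm an \emph{online weak agnostic learner (OWAL) with parameter $\kappa\ge1$} for $\Cc\subseteq\{0,1\}^\X$ if its predictions $g_i\in[0,1]$ satisfy
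\[
\E\sum_{i=1}^n(c(x_i)-g_i)\,r_i\le\sqrt{\kappa n}
\]
for every $n$, every fixed sequence of pairs $(x_i,r_i)\in\X\times\{\pm1\}$, and every $c\in\Cc$. This is the in-expectation form of the oracle of \citet{OKK}, at the square-root rate. No small-loss guarantee is required of it.

\begin{result}\label{res:bv}
Let $\Hc$ be any class of functions $\X\to[0,1]$.
\begin{enumerate}
\item[(a)] If $\Th\circ\Hc$ has Littlestone dimension $d<\infty$, there is a forecaster such that, on every sequence, $\Reg(\ell,h)\lesssim\sqrt{d\,L(\ell,h)}+d$ for all $\ell\in\lbv$ and $h\in\Hc$.
\item[(b)] Given an OWAL for $\Th\circ\Hc$ with parameter $\kappa$, there is a forecaster that uses $\poly(t,\log\frac1\delta)$ operations and calls to copies of the OWAL in round $t$. With probability $1-\delta$, for all $T$ and $h\in\Hc$, it satisfies
\[
\Reg(\ell,h)\lesssim\sqrt{\kappa\,L(\ell,h)}+\kappa\ \text{ for all }\ell\in\luni,
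\qquad
\Reg(\ell,h)\lesssim\sqrt{\kappa T}\ \text{ for all }\ell\in\lbv.
\]
\end{enumerate}
Both parts extend to the realized regret as in Theorem~\ref{res:lip}.
\end{result}

\subsubsection{Offline Omnipredictors}

For a distribution $\Dc$ on $\X\times\{0,1\}$, we reuse the symbol $L^*_\ell$ for $\inf_{h\in\Hc}\E_\Dc[\ell(h(x),y)]$, and we make the usual measurability assumptions.

\begin{result}\label{res:offline}
Let $d$ be the VC dimension of $\Th\circ\Hc$, let $n\ge2$, and put $\eps_n=(d\ln n+\ln(1/\delta))/n$. From $2n$ samples one can learn a randomized predictor $\hat p$ such that, with probability $1-\delta$,
\[
\E\big[\ell(k_\ell(\hat p(x)),y)\big]-L^*_\ell\lesssim\sqrt{L^*_\ell\,\eps_n}+\eps_n\qquad\text{for all }\ell\in\lbv .
\]
For $\luni$, the same bound is achieved with $\poly(n)$ operations and $n+1$ calls to a weighted ERM oracle for $\Th\circ\Hc$.
\end{result}

\begin{table}[h]
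\centering
\begin{tabular}{l|c|c}
\textbf{Setting} & \textbf{\citet{OKK}} & \textbf{This work}\\ \hline
Regret, $\llip$, finite $\Hc$ & $\sqrt{T\log(|\Hc|T)}$ & $\sqrt{L^*_\ell\log|\Hc|}+\log|\Hc|$\\
Regret, $\lbv$, Littlestone dimension $d$ & $\sqrt{T\log T}+\sqrt{dT}$ & $\sqrt{dL^*_\ell}+d$\\
Samples, $\lbv$, VC dimension $d$ & $\tilde O(d/\eps^2)$ & $\tilde O(d(L^*_\ell+\eps)/\eps^2)$
\end{tabular}
\caption{Comparison of bounds. In the second row, the earlier algorithm is run with the learner of \citet{Alon} as its oracle.}
\end{table}

\subsection{Discussion of Results and Related Works}\label{sec:related}

\paragraph{Online Omniprediction.}
\citet{OKK} derive their bounds from proper calibration and multiaccuracy, following \citet{GHKRW}, and \citet{FP} give another reduction to online learning. We bound the regret directly and make no claim about calibration.

Faster rates are known for losses with curvature. \citet{CV} obtain regret independent of $T$ for finitely many mixable proper losses. \citet{LLR}, whose definition of regret we use, obtain $\tilde O(T^{1/3})$ for all mixable proper losses while keeping $\tilde O(\sqrt{T\log|\Hc|})$ for Lipschitz losses. They also show that two hypotheses can force linear regret for $\lbv$, so Theorem~\ref{res:lip} cannot be extended to that class. Without contexts, \citet{FLMS} nearly match the minimax regret of each proper loss. These results adapt to the shape of the loss, whereas ours adapt to the quality of the best hypothesis. Neither kind of bound implies the other. For the single $0$-$1$ loss, the rate in Theorem~\ref{res:bv}(a) is due to \citet{FHMM}.

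\paragraph{Offline Omniprediction.}
\citet{GT} and \citet{NR} obtain deterministic omnipredictors with sample complexity of order $\eps^{-2}$, up to logarithms. Theorem~\ref{res:offline} improves this rate when $L^*_\ell$ is small, but its predictor is randomized.

\paragraph{Origins of the Techniques.}
The decomposition into cost-sensitive losses goes back to \citet{Sch} and was used for online forecasting by \citet{KLST}. Training one classifier per cost and then combining them is the plan of \citet{GT}. Randomizing between two adjacent forecasts is standard in calibration \citep{Fos}. \citet{LLR} also cancel a second-order term against the gain from best-responding, and their prior over costs is uniform in log-odds, the coordinate we use.

We further use polynomial potentials \citep{CL}, the Prod update with several learning rates \citep{GSE}, and the Winnow update with a floor on the weights \citep{Lit,AW}. Our dyadic learner is in the spirit of algorithmic chaining \citep{GG}. To our knowledge, the localization in Section~\ref{sec:merge} and the level-averaged bound in Section~\ref{sec:lip} are new. These are the steps that remove $T$.

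\paragraph{Open Questions.}
Theorem~\ref{res:lip} enumerates $\Hc$, as does the earlier algorithm for finite classes, and our oracle-efficient small-loss bound covers only unimodal losses. \emph{Does an OWAL for $\Th\circ\Hc$ suffice for a small-loss bound on all of $\lbv$?} Theorem~\ref{res:offline} retains a factor $\ln n$. \emph{Can it be removed?}

\section{Model and Preliminaries}\label{sec:prelim}

The adversary chooses $(x_t,y_t)$ knowing everything that happened before round $t$, but not the draw $p_t$. Except in the statements about realized regret, we argue on an arbitrary fixed sequence.

\paragraph{Cost-Sensitive Losses.}
For a \emph{cost} $v\in[0,1]$ and a probability $a\in[0,1]$ of predicting $1$, let $\lambda_v(a,y)=|y-v|\,|y-a|$. Then
\begin{equation}\label{eq:linear}
\lambda_v(q,y)-\lambda_v(a,y)=(a-q)(y-v).
\end{equation}
For a sequence $c=(c_t)$ and a set $E$ of rounds, let $L_v(c;E)=\sum_{t\in E}\lambda_v(c_t,y_t)$. We omit $E$ when it is $\{1,\dots,T\}$. Let $\sigma(z)=1/(1+e^{-z})$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz, so
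\begin{equation}\label{eq:loglip}
\lambda_{\sigma(z')}(a,y)\le e^{|z-z'|}\,\lambda_{\sigma(z)}(a,y).
\end{equation}
A \emph{threshold rule at $v$} is either of the maps $\tau(p)=\one[p>v]$ and $\tau(p)=\one[p\ge v]$. Its loss is $L_v(\tau)=\sum_t\E_{p\sim P_t}\lambda_v(\tau(p),y_t)$, and its realized loss is $\sum_t\lambda_v(\tau(p_t),y_t)$.

\begin{lemma}[Level Decomposition]\label{lem:levels}
Let $\ell$ belong to one of our three classes, and let $I=[\Delta\ell(k_\ell(1)),\Delta\ell(k_\ell(0))]$, an interval of length at most $2$. There are costs $v(s)$, and threshold rules $\tau_s$ at $v(s)$, such that for all $p$, $a$ and $y$,
\[
\ell(k_\ell(p),y)=\int_I\lambda_{v(s)}(\tau_s(p),y)\,ds,
\qquad
\ell(a,y)\ge\int_I\lambda_{v(s)}\big(\one[\Delta\ell(a)\le s],y\big)\,ds .
\]
\end{lemma}

\begin{proof}
Let $\beta(p)=\min_a\{\ell(a,0)+p\Delta\ell(a)\}$ and $G(s)=\sup_{p\in[0,1]}\{\beta(p)-ps\}$. The function $G$ is convex with slopes in $[-1,0]$. Let $-v(s)$ be its right derivative. By definition, $\ell(a,0)\ge G(\Delta\ell(a))$ for all $a$.

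Put $s_p=\Delta\ell(k_\ell(p))$. Since $\ell(k_\ell(p),0)=\beta(p)-ps_p$, equality holds for $a=k_\ell(p)$, and $-p$ is a subgradient of $G$ at $s_p$. Monotonicity of subgradients gives $s_p\in I$. It also gives $s_p\le s$ if $p>v(s)$, and $s_p>s$ if $p<v(s)$. So $\tau_s(p)=\one[s_p\le s]$ is a threshold rule at $v(s)$.

Taking $p=0$ and $p=1$ and using the normalization, we find $G(s)=0$ for $s\ge s_0$ and $G(s)=-s$ for $s\le s_1$. Hence $G(D)=\int_D^\infty v$ and $G(D)+D=\int_{-\infty}^D(1-v)$ for every real $D$. Equivalently,
\[
G(D)+yD=\int_{\mathbb R}\lambda_{v(s)}(\one[D\le s],y)\,ds .
\]
The integrand is nonnegative, and it vanishes outside $I$ when $D\in I$. Take $D=\Delta\ell(a)$ and use $\ell(a,y)=\ell(a,0)+y\Delta\ell(a)$.
\end{proof}

Writing $c^s_t=\one[\Delta\ell(h(x_t))\le s]$ and summing over rounds, we get
\begin{equation}\label{eq:levels}
\Reg(\ell,h)\le\int_I\big(L_{v(s)}(\tau_s)-L_{v(s)}(c^s)\big)\,ds,
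\qquad
\int_I L_{v(s)}(c^s)\,ds\le L(\ell,h).
\end{equation}
The same holds for realized losses, and for expectations over $\Dc$.

\paragraph{Littlestone Dimension.}
Let $\Cc\subseteq\{0,1\}^\X$ have Littlestone dimension $d\ge1$, which is the largest depth of a complete binary tree of contexts that $\Cc$ shatters. The deterministic Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on any sequence labeled by a member of $\Cc$ \citep{Lit}. There is also a learner with expected $0$-$1$ regret $O(\sqrt{dn})$ on any $n$ examples \citep[Theorem 2.4]{Alon}. With the doubling trick, it is an OWAL with parameter $O(d)$.

\paragraph{Concentration.}
We use the following two inequalities.

\begin{lemma}[\citealp{Pin}]\label{lem:pinelis}
Let $Z$ be a sum of martingale differences in a Euclidean space, each of norm at most $1$. Suppose that the conditional expectations of their squared norms sum to at most $V$ almost surely. Then $\Pr[\|Z\|\ge x]\le2\exp(-x^2/(2V+2x/3))$.
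\end{lemma}

\begin{lemma}[{Vapnik and Chervonenkis; see \citealp[Theorem 5.1]{BBL}}]\label{lem:vc}
Consider a class of events with growth function $\Pi$, and let $P_n$ be the empirical measure of $n$ samples from $P$. With probability $1-\delta$, every event $A$ in the class satisfies $|\sqrt{P(A)}-\sqrt{P_n(A)}|\le2\sqrt{\ln(8\Pi(2n)/\delta)/n}$.
\end{lemma}

\section{Merging Cost-Sensitive Learners}\label{sec:merge}

In this section we are given a \emph{base learner} $\Bc(u,S)$ for each cost $u\in(0,1)$ and each \emph{scale} $S\in\{1,2,4,\dots\}$. It sees $x_t$, outputs $a_t\in[0,1]$, and then sees $y_t$.

\paragraph{Overview of Algorithm~\ref{alg:merge}:}
We index costs by their log-odds $z$ and divide the line into \emph{blocks} $[j,j+1]$, $j\in\mathbb Z$. Each block runs through its own \emph{epochs}, with scales $1,2,4,\dots$. In an epoch of scale $S$, the block is divided into $S$ equal \emph{cells}. A cell $i$ has scale $S_i=S$, midpoint $z_i$ and cost $v_i=\sigma(z_i)$. It starts the epoch with a fresh copy of $\Bc(v_i,S)$ and two counters $R_i=N_i=0$. The first records a discounted regret to that copy, and the second records losses. Cells are numbered from left to right. The potential of a cell is
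\[
\Psi_S(R)=S^{-7/2}(R_+)^4,\qquad R_+=\max\{R,0\}.
\]

\begin{algorithm}[h]
\caption{Merging Cost-Sensitive Learners}\label{alg:merge}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Open, at scale $1$, each unopened block inside $[-\lceil\ln(t+1)\rceil,\lceil\ln(t+1)\rceil]$.
\State Observe $x_t$ and obtain a prediction $a_i$ from the learner of each cell $i$.
\State Set $\pi_i=\Psi_{S_i}'(R_i)\sqrt{v_i(1-v_i)}$.
\State Choose a \emph{pivot} cell $i^*$ and $q_{i^*}\in[0,1]$ so that $\sum_i\pi_iq_i=\sum_i\pi_ia_i$, where $q_i=1$ for $i<i^*$ and $q_i=0$ for $i>i^*$.
\State If the pivot is $[z^-,z^+]$, forecast $\sigma(z^+)$ with probability $q_{i^*}$ and $\sigma(z^-)$ otherwise.
\State Observe $y_t$, pass it to the learners, and set $r_i=(a_i-q_i)(y_t-v_i)$.
\State Update $R_i\gets R_i+r_i-|r_i|/S_i$ and $N_i\gets N_i+\lambda_{v_i}(a_i,y_t)+\lambda_{v_i}(q_i,y_t)$.
\State In each block that has a cell with $N_i\ge S_i^2$, start a new epoch with twice the scale.
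\EndFor
\end{algorithmic}
\end{algorithm}

A pivot exists: raise the $q_i$ from $0$ to $1$ one at a time, from the left, until the two sums agree. By \eqref{eq:linear}, $r_i=\lambda_{v_i}(q_i,y_t)-\lambda_{v_i}(a_i,y_t)$. The counter $N_i$ grows by at most $2$ per round, so over any epoch $E$ of scale $S$, finished or not,
\begin{equation}\label{eq:budget}
\sum_{t\in E}|r_{i,t}|\le L_{v_i}(a_i;E)+L_{v_i}(q_i;E)\le3S^2 .
\end{equation}
After $T$ rounds, $O(\log T)$ blocks are open and all scales are at most $3\sqrt T$. Let $\bar S_j$ be the scale of block $[j,j+1]$ at that time.

\begin{definition}
Let $\kappa\ge1$. A sequence $c\in[0,1]^T$ is \emph{$(\kappa,\Xi)$-tracked} in a run of Algorithm~\ref{alg:merge} if there are numbers $\xi_1,\xi_2,\xi_4,\ldots\ge0$ with sum at most $\Xi$ such that the predictions $a$ of every copy of every $\Bc(u,S)$ in the run satisfy, over its epoch $E$,
\[
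L_u(a;E)\le L_u(c;E)+S\sqrt\kappa+\xi_S .
\]
\end{definition}

\begin{theorem}[Merging]\label{thm:merge}
For every $(\kappa,\Xi)$-tracked $c$, every $v\in[0,1]$ and every threshold rule $\tau$ at $v$,
\[
L_v(\tau)-L_v(c)\lesssim\sqrt{\kappa L_v(c)}+\kappa+\Xi .
\]
For $T\ge3$ and $\delta\le1/2$, with probability $1-\delta$, all of these bounds also hold for the realized losses, with $\kappa$ replaced by $\kappa+\Lambda$, where $\Lambda=1+\ln\frac{\ln T}{\delta}$.
\end{theorem}

The proof rests on three lemmas. The first is a halfspace inequality in the style of Blackwell approachability. It holds for every slowly varying weight function $\omega$, although the algorithm never sees $\omega$.

\begin{lemma}[Localized Halfspace Inequality]\label{lem:median}
Let $\omega:\mathbb R\to(0,\infty)$ be such that $\ln\omega$ is $\frac38$-Lipschitz, and let $\rho_i=1-e^{-|z_i-z_{i^*}|/8}$. In every round and for either outcome,
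\[
\sum_i\omega(z_i)\,\Psi_{S_i}'(R_i)\,\big(r_i+\rho_i|r_i|\big)\le0 .
\]
\end{lemma}

\begin{proof}
Let $m_i=\pi_i(a_i-q_i)$. These numbers sum to zero, with $m_i\le0$ for $i<i^*$ and $m_i\ge0$ for $i>i^*$. Put $f(z)=\omega(z)e^{-z/2}$ if $y_t=1$, and $f(z)=-\omega(z)e^{z/2}$ if $y_t=0$. Since $v_i/(1-v_i)=e^{z_i}$, we have $\omega(z_i)\Psi_{S_i}'(R_i)r_i=m_if(z_i)$.

In both cases $f$ is decreasing and $|\ln(f(z)/f(z'))|\ge|z-z'|/8$. As $|1-e^x|\ge1-e^{-|x|}$, this gives $|f(z_i)-f(z_{i^*})|\ge\rho_i|f(z_i)|$. Therefore
\[
\sum_im_if(z_i)=\sum_im_i\big(f(z_i)-f(z_{i^*})\big)=-\sum_i|m_i|\,|f(z_i)-f(z_{i^*})|\le-\sum_i\rho_i\,|m_if(z_i)|.\qedhere
\]
\end{proof}

\begin{lemma}[Local Potentials]\label{lem:potential}
Let $i$ be a cell of scale $S$ in block $[j,j+1]$. After each of its updates in the first $T$ rounds,
\[
\Psi_S(R_i)\lesssim\sum_{j'}e^{-3|j-j'|/8}\,\bar S_{j'}^{1/2},
\]
where the sum is over the blocks that are open after round $T$.
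\end{lemma}

\begin{proof}
Let $\omega(z)=e^{-3|z-j|/8}$, and let $\Phi=\sum_i\omega(z_i)\Psi_{S_i}(R_i)$, summed over all current cells. Initially $\Phi=0$, and it does not increase when a block is opened or an epoch is started. An update changes $R_i$ by at most $2|r_i|$ and raises it by at most $1$. By Taylor's theorem and $r_i^2\le|r_i|$, it raises $\Psi_{S_i}(R_i)$ by at most
\[
\Psi_{S_i}'(R_i)\big(r_i-|r_i|/S_i\big)+24\,S_i^{-7/2}\big((R_i)_++1\big)^2|r_i| .
\]
Put $\alpha_i=\rho_i+1/S_i\le2$. By Lemma~\ref{lem:median}, one round raises $\Phi$ by at most
\[
\sum_i\omega(z_i)S_i^{-7/2}|r_i|\,\sup_{x\ge0}\big\{24(x+1)^2-4\alpha_ix^3\big\}
\lesssim\sum_i\omega(z_i)S_i^{-7/2}|r_i|\,\alpha_i^{-2}.
\]

Now fix any block $[j',j'+1]$ and one of its epochs $E$, of scale $S'$. Let $i^\circ_t$ be the cell of this block closest to the pivot in round $t$. Since $1-e^{-x/8}\ge x/9$ on $[0,1]$, its cells satisfy $\alpha_i\ge(1+|i-i^\circ_t|)/(9S')$. Up to a constant, the epoch thus contributes at most
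\[
\omega(j')\,(S')^{-3/2}\sum_{t\in E}\sum_i\frac{|r_{i,t}|}{(1+|i-i^\circ_t|)^2}.
\]
We claim that the double sum is $O((S')^2)$. For the rounds in which $i^\circ_t$ is the first cell of the block, sum over $t$ first and use \eqref{eq:budget}. The same works for the last cell. In the remaining rounds the first cell has $q=1$ and the last has $q=0$. By \eqref{eq:loglip}, each $|r_i|\le|y_t-v_i|$ is then at most $e$ times the sum of the losses of $q$ in these two cells. So \eqref{eq:budget} bounds these rounds too, which proves the claim.

The epoch therefore contributes $O(\omega(j')\sqrt{S'})$. Summing over the scales $S'\le\bar S_{j'}$ and over blocks gives $\Phi\lesssim\sum_{j'}\omega(j')\bar S_{j'}^{1/2}$ at all times. Finally, $\omega\ge e^{-3/8}$ on $[j,j+1]$.
\end{proof}

Let $\tau$ be a threshold rule at $v=\sigma(z)$. In each round, \emph{the cell of $\tau$} is the cell $[z^-,z^+]$ with $z\in[z^-,z^+)$ if the rule is strict, and with $z\in(z^-,z^+]$ otherwise. The block of $\tau$ is defined in the same way. Forecasts are images of endpoints of cells, so if $i$ is the cell of $\tau$, then $\tau(p_t)=1$ with probability exactly $q_i$.

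\begin{lemma}[Realized Losses]\label{lem:realized}
With probability $1-\delta$, for every threshold rule $\tau$ whose block $[j,j+1]$ is open after round $T$, the realized loss exceeds $L_v(\tau)$ by $O(\bar S_j\sqrt\Lambda+\Lambda)$.
\end{lemma}

\begin{proof}
The decision of $\tau$ is random only when its cell is the pivot. Let $\hat q_t\in\{0,1\}$ indicate that the right endpoint was drawn, and let $\zeta_t=\lambda_{v_{i^*}}(\hat q_t,y_t)-\lambda_{v_{i^*}}(q_{i^*},y_t)$. Write $\E_t$ for expectation given the past, $(x_t,y_t)$ and $P_t$. Then $|\zeta_t|\le1$, $\E_t\zeta_t=0$, and
\[
\E\nolimits_t\zeta_t^2\le\E\nolimits_t|\zeta_t|\le2\lambda_{v_{i^*}}(q_{i^*},y_t).
\]
Since $q_i$ is non-increasing in $i$, the last loss is at most $e$ times the loss of $q$ in the first cell of the pivot's block if $y_t=0$, and in its last cell if $y_t=1$. Fix a block and its epoch of scale $S$, and consider only the rounds whose pivot lies in this block. By \eqref{eq:budget}, $\sum_t\E_t|\zeta_t|\lesssim S^2$ over these rounds.

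If $S>\sqrt\Lambda$, form a vector $Z$ with one coordinate per pair of a cell and an outcome, and add $\zeta_t$ to coordinate $(i^*,y_t)$. By Lemma~\ref{lem:pinelis}, $\|Z\|\lesssim S\sqrt\Lambda$. A rule at $v$ with cell $i$ deviates in this epoch by $\sum_y\frac{|y-v|}{|y-v_i|}Z_{i,y}\le2e\|Z\|$.

Treat the epochs of the block with $S\le\sqrt\Lambda$ together. Over them $\sum_t\E_t|\zeta_t|\lesssim\Lambda$, so Lemma~\ref{lem:pinelis} applied to $|\zeta_t|-\E_t|\zeta_t|$ gives $\sum_t|\zeta_t|\lesssim\Lambda$. A rule deviates by at most $e$ times this sum.

We have used Lemma~\ref{lem:pinelis} $O(\log^2T)$ times, so for suitable constants the total failure probability is at most $\delta$. Summing over the scales $S\le\bar S_j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Let $F(z)=L_{\sigma(z)}(c)+\kappa+\Xi\ge1$. By \eqref{eq:loglip}, $F(z')\le e^{|z-z'|}F(z)$. Let $K=\max_j\bar S_j/\sqrt{F(j)}$, over the open blocks. We first show that $K\lesssim1$.

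We have $\bar S_{j'}^{1/2}\le e^{|j-j'|/4}(K\sqrt{F(j)})^{1/2}$. Since $\frac14<\frac38$, the sum in Lemma~\ref{lem:potential} is $O((K\sqrt{F(j)})^{1/2})$. For a cell $i$ of block $[j,j+1]$ in an epoch $E$ of scale $S\le K\sqrt{F(j)}$, that lemma and \eqref{eq:budget} give
\begin{equation}\label{eq:cellregret}
L_{v_i}(q_i;E)-L_{v_i}(a_i;E)\le R_i+3S\lesssim S^{7/8}\big(K\sqrt{F(j)}\big)^{1/8},
\end{equation}
where $R_i$ is the final value of the counter. Let $j$ attain the maximum that defines $K$. If $\bar S_j=1$, then $K\le1$. Otherwise the epoch of scale $S=\bar S_j/2$ has finished, and the right side of \eqref{eq:cellregret} is $O(S)$. The cell that ended this epoch satisfies
\[
S^2\le N_i\le2L_{v_i}(a_i;E)+O(S)\le2\big(F(z_i)+S\sqrt\kappa\big)+O(S)\lesssim F(j)+S\sqrt{F(j)} .
\]
Hence $S\lesssim\sqrt{F(j)}$, and $K\lesssim1$.

Now fix $\tau$. If $v\in\{0,1\}$, its loss is zero, because all forecasts lie in $(0,1)$. So let $v=\sigma(z)$, and let $[j,j+1]$ be the block of $\tau$. Suppose that this block is still closed in round $t$ and that $z<0$. Then $v\le1/(t+1)$ and $\tau$ has always output $1$, so its loss so far is at most $1$. The case $z>0$ is symmetric.

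Next consider an epoch $E$ of the block, of scale $S$, and let $i$ be the cell of $\tau$. By tracking and \eqref{eq:cellregret}, $L_{v_i}(q_i;E)\le L_{v_i}(c;E)+D_S$, where
\[
0\le D_S\lesssim S\sqrt\kappa+\xi_S+S^{7/8}F(z)^{1/16}.
\]
Since $|z-z_i|\le1/S$, inequalities \eqref{eq:loglip} and \eqref{eq:budget} give
\[
L_v(q_i;E)-L_v(c;E)\le\big(e^{1/S}-e^{-1/S}\big)L_{v_i}(q_i;E)+D_S\le9S+D_S .
\]
The scales are powers of two up to $\bar S_j\lesssim\sqrt{F(z)}$. Summing over them,
\[
L_v(\tau)-L_v(c)\lesssim\sqrt{\kappa F(z)}+\Xi\lesssim\sqrt{\kappa L_v(c)}+\kappa+\Xi .
\]
For the realized loss, Lemma~\ref{lem:realized} adds $O(\sqrt{\Lambda F(z)}+\Lambda)$, on an event that depends on neither $c$ nor $\tau$.
\end{proof}

\section{Building the Base Learners}\label{sec:base}

We now reduce tracking to online linear learning. A \emph{scorer} is an online algorithm that is given a parameter $\theta\in(0,\frac14]$. In each round it sees $x_t$, outputs a score $g_t\in\mathbb R$, and receives a label $r_t\in[-1,1]$. Fix a countable family of scorers $\nu$ with \emph{complexities} $\kappa_\nu\ge1$ such that $\sum_\nu e^{-\kappa_\nu}\le1$.

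The learner $\Bc(u,S)$ runs a fresh copy of each scorer with $\kappa_\nu\le S^2$, using the parameter $\theta_\nu=\sqrt{\kappa_\nu}/(4S)$. If there is no such scorer, it predicts $0$. It turns each score into a prediction, and computes that scorer's label, by
\[
b^\nu_t=\mathrm{clip}_{[0,1]}\Big(\frac{g^\nu_t-\theta_\nu}{1-2\theta_\nu}\Big),
\qquad
r^\nu_t=(y_t-u)\,\one[b^\nu_t\ne y_t].
\]
The predictions are combined by the rule of \citet{GSE}. Starting from $W_\nu=e^{-\kappa_\nu}$, the learner predicts and updates as follows:
\[
a_t=\frac{\sum_\nu\theta_\nu W_\nu b^\nu_t}{\sum_\nu\theta_\nu W_\nu},
\qquad
W_\nu\gets W_\nu\Big(1+\theta_\nu\big(\lambda_u(a_t,y_t)-\lambda_u(b^\nu_t,y_t)\big)\Big).
\]

\begin{lemma}\label{lem:base}
Let $E$ be the epoch of a copy of $\Bc(u,S)$, and let $c\in[0,1]^T$. If $\kappa_\nu>S^2$, then $L_u(a;E)-L_u(c;E)\le3S\sqrt{\kappa_\nu}$. If $\kappa_\nu\le S^2$, then
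\[
L_u(a;E)-L_u(c;E)\le7S\sqrt{\kappa_\nu}+\Gamma_\nu(c),
\qquad\text{where }\ \Gamma_\nu(c)=\sum_{t\in E}\big((c_t-g^\nu_t)r^\nu_t-\theta_\nu|r^\nu_t|\big).
\]
\end{lemma}

\begin{proof}
Let $B=L_u(a;E)$. By \eqref{eq:budget}, $B\le3S^2$, which proves the first claim. For the second, we drop the index $\nu$ and show that in every round
\begin{equation}\label{eq:stretch}
(1-2\theta)\lambda_u(b,y)-\lambda_u(c,y)\le(c-g)r-\theta|r| .
\end{equation}
This is clear if $b=y$. Otherwise, by \eqref{eq:linear}, it says that $(g-b)r+\theta|r|\le2\theta\lambda_u(b,y)$. If $y=0$ and $b>0$, then $g\ge\theta+(1-2\theta)b$, so the left side is $u(b-g+\theta)\le2\theta ub$. If $y=1$ and $b<1$, then $g\le\theta+(1-2\theta)b$, so it is $(1-u)(g-b+\theta)\le2\theta(1-u)(1-b)$. This proves \eqref{eq:stretch}. Summing, $B'=L_u(b;E)$ satisfies $(1-2\theta)B'\le L_u(c;E)+\Gamma(c)$.

Since $\lambda_u$ is affine in the prediction, the total weight never changes, so $W_\nu\le1$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ now gives $B-B'\le\kappa/\theta+\theta(B+B')$. Whether or not $B'\le B$, it follows that $B-B'\le\kappa/\theta+2\theta B$. Combining the two bounds,
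\[
B-L_u(c;E)\le\Gamma(c)+\kappa/\theta+4\theta B\le\Gamma(c)+7S\sqrt\kappa.\qedhere
\]
\end{proof}

\section{Online Omniprediction for Lipschitz Losses}\label{sec:lip}

In this section we prove Theorem~\ref{res:lip} by running Algorithm~\ref{alg:merge} with the following scorers.

\paragraph{Dyadic Scorers.}
The dyadic intervals of depth $i\ge0$ partition $[0,1]$ into $2^i$ equal parts. There is one scorer $\nu=(h,k,m)$ for each $h\in\Hc$ and integers $k,m\ge1$, with complexity $\kappa_\nu=\ln(2|\Hc|)+k+m$. Given $\theta$, it sets
\[
\eta_j=2^{j/4}\,\theta/12,\qquad\gamma_j=\min\{1,2^{-j/2}\},\qquad J=\max\{j\in\mathbb Z:\eta_j\le1/2\}.
\]
Thus $J\ge1$, $\eta_J>1/3$, and $\sum_{j\in\mathbb Z}\gamma_j\eta_j=\frac{\theta}{12}\sum_j2^{-|j|/4}\le\theta$. The \emph{offset} of a dyadic interval $Q$ is $j(Q)=\mathrm{depth}(Q)-k$, and we write $\eta_Q=\eta_{j(Q)}$ and $\gamma_Q=\gamma_{j(Q)}$. Each interval of offset at most $J$ has a weight, initially $W_Q=\gamma_Q$. The score and the update are
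\[
g_t=\sum_{Q\ni h(x_t)}(W_Q-\gamma_Q),
\qquad
W_Q\gets\max\{\gamma_Q,\ W_Q(1+\eta_Qr_t)\}\quad\text{for }Q\ni h(x_t).
\]
We also include the \emph{mirror image} of each scorer, with the same complexity. It updates with $-r_t$ and outputs $1-g_t$. Then $\sum_\nu e^{-\kappa_\nu}=(e-1)^{-2}<1$. In round $t$ only $O(|\Hc|t^2)$ scorers run in each cell, and each touches $O(t)$ weights. Storing only the weights that have been touched gives the claimed running time.

\begin{proposition}[Tracking Level Sets]\label{prop:track}
Let $\psi:[0,1]\to[0,1]$ be $2$-Lipschitz and let $h\in\Hc$. There are functions $\kappa(w)\ge1$ and $M(w)\ge0$ with
\[
\int_0^1\kappa(w)\,dw\lesssim\ln(2|\Hc|),
\qquad
\int_0^1M(w)\,dw\lesssim\sum_{t:\,y_t=0}\psi(h(x_t)),
\]
such that $c_t=\one[\psi(h(x_t))>w]$ is $\big(\kappa(w),\sqrt{\kappa(w)M(w)}\big)$-tracked for almost every $w\in(0,1]$. The same holds for $1-c$, with the sum taken over the rounds with $y_t=1$.
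\end{proposition}

We first deduce the theorem and then prove the proposition.

\begin{proof}[Proof of Theorem~\ref{res:lip}]
Fix $\ell\in\llip$ and $h\in\Hc$, and note that $I\subseteq[-1,1]$. The functions $\psi_0=(-\Delta\ell)_+$ and $\psi_1=(\Delta\ell)_+$ are $2$-Lipschitz, and $\psi_y\le\ell(\cdot,y)\le1$. For all but finitely many $s<0$ we have $c^s_t=\one[\psi_0(h(x_t))>|s|]$ in every round. For $s>0$ we have $c^s_t=1-\one[\psi_1(h(x_t))>s]$.

Proposition~\ref{prop:track} and Theorem~\ref{thm:merge} therefore give, for almost every $s$,
\[
L_{v(s)}(\tau_s)-L_{v(s)}(c^s)\lesssim\sqrt{\kappa_s\big(L_{v(s)}(c^s)+M_s\big)}+\kappa_s,
\]
where $\int_I\kappa_s\,ds\lesssim\ln(2|\Hc|)$ and $\int_IM_s\,ds\lesssim L(\ell,h)$. Integrate over $I$, and apply \eqref{eq:levels} and the Cauchy--Schwarz inequality. For the realized regret, use the second part of Theorem~\ref{thm:merge}, which replaces $\kappa_s$ by $\kappa_s+\Lambda$.
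\end{proof}

\subsection{Regret of a Dyadic Scorer}

\begin{lemma}\label{lem:dyadic}
Consider the scorer $\nu=(h,k,m)$ inside a copy of $\Bc(u,S)$ with epoch $E$. Let $\Qc$ be a family of disjoint dyadic intervals of offset at most $J$, and let $c'_t=\one[h(x_t)\in\bigcup\Qc]$. Let $n_Q$ count the rounds $t\in E$ with $h(x_t)\in Q$ and $y_t=0$. Then
\[
\Gamma_\nu(c')\lesssim\sum_{Q\in\Qc}\Big(\frac{1+j(Q)_+}{\eta_Q}+\eta_Q\,u\,n_Q\Big).
\]
\end{lemma}

\begin{proof}
Fix an interval $Q$ and drop its subscript. Let $\chi=\one[Q\in\Qc]$ and $\varphi(W)=W-(\chi+\gamma)\ln W$. Multiplying $W$ by $1+\eta r$ raises $\varphi$ by at most $\eta r(W-\gamma-\chi)+(\chi+\gamma)\eta^2|r|$. Lifting $W$ back to $\gamma$ can only lower $\varphi$, since $\varphi$ decreases on $(0,\chi+\gamma]$. Also $\varphi(\gamma)-\min\varphi\le\chi\ln(1+1/\gamma)$. Summing over the rounds with $h(x_t)\in Q$,
\[
\sum_t\big(\chi-(W_t-\gamma)\big)r_t\le\frac{\chi\ln(1+1/\gamma)}{\eta}+(\chi+\gamma)\,\eta\sum_t|r_t| .
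\]
Add these inequalities over all $Q$. Each round meets one interval per offset, so the terms with $\gamma\eta$ total at most $\theta\sum_{t\in E}|r_t|$. Hence
\[
\Gamma_\nu(c')\le\sum_{Q\in\Qc}\Big(\frac{\ln(1+1/\gamma_Q)}{\eta_Q}+\eta_Q\sum_{t:\,h(x_t)\in Q}|r_t|\Big).
\]

The negative labels received by $Q$ have total size at most $u\,n_Q$. Let $P$ be the total of its positive labels. A positive label requires $b_t<1$, hence $g_t<1$, hence $W_Q<2$. So $W_Q\le3$ at all times. Since $\ln(1+x)\ge x/2$ on $[0,\frac12]$ and $\ln(1+x)\ge2x$ on $[-\frac12,0]$, we get
\[
\eta_Q\,(P/2-2u\,n_Q)\le\ln(3/\gamma_Q)\lesssim1+j(Q)_+ .
\]
Substituting this bound on $\eta_QP$ proves the lemma.
\end{proof}

\subsection{Averaging over Levels}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Fix $w\in(0,1]$ and let $U=\{a:\psi(a)>w\}$. Choose $k=k(w)$ with $w/16<2^{-k}\le w/8$, and measure offsets from $k$. An interval \emph{straddles} if it meets both $U$ and its complement. Let $\Nc_w$ consist of two kinds of dyadic intervals:
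\begin{itemize}
\item \emph{coarse} intervals, which have offset $j\le0$ and are maximal among the dyadic intervals contained in $U$;
\item \emph{fine} intervals, which have offset $j\ge1$ and a straddling parent.
\end{itemize}
The parent of a fine interval $Q$ contains a point where $\psi=w$, so
\begin{equation}\label{eq:fine}
|\psi(a)-w|\le4|Q|\le2^{-j-1}w\qquad\text{for all }a\in Q .
\end{equation}
We measure the geometry of $U$ and the amount of data near its boundary by
\[
\mu(w)=\sum_{Q\in\Nc_w}(1+j(Q)_+)\,2^{-j(Q)/4},
\qquad
A_j(w)=\#\big\{t\le T:\ y_t=0,\ |\psi(h(x_t))-w|\le2^{-j-1}w\big\},
\]
and we put $M(w)=\sum_{j\ge1}2^{3j/4}A_j(w)$.

\emph{Step 1: the integral of $M$.}
A round with $y_t=0$ is counted in $A_j(w)$ for a set of levels $w$ of measure at most $2^{1-j}\psi(h(x_t))$. Summing over $j$ gives the stated bound on $\int M$.

\emph{Step 2: the integral of $\mu$.}
We show that $\int_0^1\mu(w)\,dw\lesssim1$. Spread the term of each interval uniformly over that interval. It then suffices to show, for each $a\in[0,1]$, that
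\begin{equation}\label{eq:spread}
\sum_{Q\ni a}\frac1{|Q|}\int_0^1\one[Q\in\Nc_w]\,(1+j_+)\,2^{-j/4}\,dw\lesssim1 ,
\end{equation}
where $j$ is the offset of $Q$ at level $w$. Note that $2^{-j}<16|Q|/w$, and that there is one term for each length $|Q|\in\{1,\frac12,\frac14,\dots\}$.

Suppose $Q\ni a$ is fine at level $w$. By \eqref{eq:fine}, $w$ is within $4|Q|$ of $\psi(a)$, $w\ge\frac45\psi(a)$, and $|Q|\le\psi(a)$. Moreover $(1+j)2^{-j/4}\lesssim2^{-j/8}\lesssim(|Q|/\psi(a))^{1/8}$. So these levels contribute $O((|Q|/\psi(a))^{1/8})$ to the term of $Q$. The sum over $|Q|\le\psi(a)$ is $O(1)$.

Suppose $Q\ni a$ is coarse at level $w$. Then $w<\psi(a)$ and $w<16|Q|$. Either $Q=[0,1]$, or its parent contains a point where $\psi\le w$. In both cases $\psi(a)\le20|Q|$. These levels contribute at most
\[
\frac1{|Q|}\int_0^{\psi(a)}\Big(\frac{16|Q|}{w}\Big)^{1/4}dw\lesssim\Big(\frac{\psi(a)}{|Q|}\Big)^{3/4}.
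\]
The sum over $|Q|\ge\psi(a)/20$ is again $O(1)$. This proves \eqref{eq:spread}.

\emph{Step 3: tracking.}
Fix $w$ with $\mu(w)$ and $M(w)$ finite, and take the scorer $\nu=(h,k(w),\lfloor\mu(w)\rfloor+1)$. Since $k(w)\le\log_2(16/w)$, Step 2 shows that $\int_0^1\kappa_\nu\,dw\lesssim\ln(2|\Hc|)$.

Consider any copy of $\Bc(u,S)$, with epoch $E$, and let $D=L_u(a;E)-L_u(c;E)\le3S^2$. We claim that
\begin{equation}\label{eq:claim}
D\lesssim S\sqrt{\kappa_\nu}+\sqrt{\kappa_\nu}\sum_{j\ge1}2^{j/4}\min\{S,A_j/S\}.
\end{equation}
We may assume that $\kappa_\nu\le S^2$, by Lemma~\ref{lem:base}. We may also assume that $L_u(c;E)\le3S^2$, since otherwise $D\le0$. Note that $\eta_j=2^{j/4}\sqrt{\kappa_\nu}/(48S)$.

Let $\Qc$ consist of the maximal dyadic intervals in $U$ that have offset at most $J$, together with the straddling intervals of offset $J$. These intervals are disjoint, cover $U$, and belong to $\Nc_w$. The sequence $c'$ of Lemma~\ref{lem:dyadic} satisfies $c'\ge c$, and the two differ only on the straddling intervals. By \eqref{eq:fine}, $L_u(c';E)\le L_u(c;E)+A_J$. The terms in Lemma~\ref{lem:dyadic} are bounded as follows.
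\begin{itemize}
\item The terms $(1+j_+)/\eta_Q$ total at most $\mu(w)/\eta_0\le48S\sqrt{\kappa_\nu}$.
\item For $Q\subseteq U$, the quantity $u\,n_Q$ is the loss of $c$ on the rounds with $h(x_t)\in Q$. So for these intervals the terms $\eta_Qu\,n_Q$ total at most $3\eta_0S^2\le S\sqrt{\kappa_\nu}$ over all offsets $j\le0$. By \eqref{eq:fine}, they total at most $\eta_j\min\{3S^2,A_j\}$ at each offset $j\ge1$.
\item For the straddling intervals, the terms $\eta_Qu\,n_Q$ total at most $A_J$.
\end{itemize}
Lemma~\ref{lem:base} now gives $D\lesssim S\sqrt{\kappa_\nu}+\sum_{j=1}^J\eta_j\min\{S^2,A_j\}+A_J$. Since $D\le3S^2$, the last term may be replaced by $\min\{S^2,A_J\}$. It is then absorbed by the sum, because $\eta_J>1/3$. This proves \eqref{eq:claim}.

Over powers of two, $\sum_S\min\{S,A/S\}\le4\sqrt A$. By Cauchy--Schwarz, $\sum_{j\ge1}2^{j/4}\sqrt{A_j}\lesssim\sqrt{M(w)}$. So the second term of \eqref{eq:claim} sums over all scales to $O(\sqrt{\kappa_\nu M(w)})$. The first claim of the proposition follows, with $\kappa(w)$ a large constant multiple of $\kappa_\nu$.

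For the second claim, use the mirrored scorers. Replacing $y,u,g,b,c$ by $1-y,1-u,1-g,1-b,1-c$ negates the labels $r_t$ and leaves $\Gamma$ and all losses unchanged, so the same argument applies.
\end{proof}

\section{Infinite Classes and Oracle-Efficiency}\label{sec:bv}

Let $\Cc_m$ be the class of functions $f\circ h$, where $h\in\Hc$ and $f:[0,1]\to\{0,1\}$ changes value at most $m$ times. Thus $\Cc_1=\Th\circ\Hc$. We use two facts about level sets.
\begin{itemize}
\item Let $\ell\in\lbv$, and let $m(s)$ be one more than the number of changes of $a\mapsto\one[\Delta\ell(a)\le s]$. By the one-dimensional coarea formula, the number of changes integrates to the total variation of $\Delta\ell$. Hence
\begin{equation}\label{eq:coarea}
c^s\in\Cc_{m(s)}\qquad\text{and}\qquad\int_Im(s)\,ds\le4 .
\end{equation}
\item Let $\ell\in\luni$. Clipping $h$ to the interval between $k_\ell(0)$ and $k_\ell(1)$ does not increase its loss for either outcome. On that interval $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are monotone in opposite directions, so $\Delta\ell$ is monotone. Applying \eqref{eq:levels} to the clipped hypothesis, we may therefore take $m(s)=1$ for all $s$.
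\end{itemize}

The first lemma refines the counting argument of \citet{BPS}. Arranging the thresholds in a search tree avoids a factor $\log m$.

\begin{lemma}\label{lem:ldim}
If $\Cc_1$ has Littlestone dimension $d$, then $\Cc_m$ has Littlestone dimension $O(md)$.
\end{lemma}

\begin{proof}
We have $d\ge1$, since $\Cc_1$ contains the constants, and we may assume that $m=2^J-1$. Write $f\equiv f(0)+\sum_{i=1}^mf_i\pmod2$, where $f_1\ge\dots\ge f_m$ are non-decreasing members of $\Th$. Place the $f_i$ in a complete binary search tree with levels $0,\dots,J-1$. Then $f(h(x))$ is determined by $f(0)$ and the values $f_i(h(x))$ along one search path.

Given a sequence of $n$ contexts, run at each node a copy of the SOA for $\Cc_1$ on the contexts that reach that node, labeled by $f_i\circ h$. Let $M_j$ be the set of rounds in which the visited node of level $j$ errs, so that $|M_j|\le2^jd$. The bit $f(0)$ and the sets $M_j$ determine the labels $f(h(x_t))$ online. Hence distinct paths of a shattered tree of depth $n$ have distinct descriptions, and
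\[
2^n\le2\prod_{j<J}\binom{n}{\le2^jd}.
\]
Apply the bound $\binom n{\le k}\le e^{xn}x^{-k}$, valid for $0<x\le1$, with $x=2^{j-J-1}$. These values of $x$ sum to less than $\frac12$, and $\sum_{j<J}2^j(J+1-j)\le3\cdot2^J$. So $n\ln2\le n/2+(1+3\cdot2^Jd)\ln2$, which gives $n\lesssim md$.
\end{proof}

\begin{lemma}\label{lem:owal}
An OWAL for $\Cc$ with parameter $\kappa$ yields a deterministic scorer that satisfies, on every sequence and for every $c\in\Cc$,
\begin{equation}\label{eq:weighted}
\sum_t(c(x_t)-g_t)\,r_t\le\Big(\kappa\sum_t|r_t|\Big)^{1/2}.
\end{equation}
If a scorer satisfying \eqref{eq:weighted} is included in the base learners with complexity $\kappa$, then every $c\in\Cc$ is $(64\kappa,0)$-tracked.
\end{lemma}

\begin{proof}
Keep each round $s$ independently with probability $|r_s|$, and give it the label $\mathrm{sgn}(r_s)$. Let $\tilde g_t$ be the prediction of the OWAL on $x_t$ after it is fed the earlier kept rounds, and let $g_t=\E\tilde g_t$. This is a deterministic function of $x_t$ and the past. The coin of round $t$ is independent of $\tilde g_t$, so the left side of \eqref{eq:weighted} equals $\E\sum_{t\text{ kept}}(c(x_t)-\tilde g_t)\,\mathrm{sgn}(r_t)$. Conditioning on the kept set and applying Jensen's inequality proves \eqref{eq:weighted}.

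Finally, \eqref{eq:weighted} implies $\Gamma(c)\le\kappa/(4\theta)=S\sqrt\kappa$, and Lemma~\ref{lem:base} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:bv}]
(a) By Lemma~\ref{lem:ldim} and \citet{Alon}, $\Cc_m$ has an OWAL with parameter $\kappa_m=Cmd$, for an absolute constant $C\ge1$. Use the scorers of Lemma~\ref{lem:owal} for $m=1,2,\dots$, noting that $\sum_me^{-\kappa_m}<1$. Theorem~\ref{thm:merge} gives
\begin{equation}\label{eq:perlevel}
L_{v(s)}(\tau_s)-L_{v(s)}(c^s)\lesssim\sqrt{\kappa_{m(s)}L_{v(s)}(c^s)}+\kappa_{m(s)} .
\end{equation}
Integrate, using \eqref{eq:levels}, \eqref{eq:coarea} and Cauchy--Schwarz.

(b) In round $t$, estimate each score of Lemma~\ref{lem:owal} for $\Cc_1$ by averaging $O(t^2\log(2t/\delta))$ fresh runs of the OWAL. Round $t$ will need only $\poly(t)$ scores. By Hoeffding's inequality, with probability $1-\delta$, every estimate in every round $t$ is accurate to $1/t$. Since $\sum_t|r_t|/t\le2(\sum_t|r_t|)^{1/2}$, the estimates $g_t$ then satisfy \eqref{eq:weighted} with $9\kappa$ in place of $\kappa$.

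If $c\in\Cc_m$, then $c-\frac12$ is a sum of at most $m+1$ terms $c'-\frac12$ with $c'\in\Cc_1$: one for each change, and possibly a constant. The correlation of each term with $r$ is at most $\sum_t(g_t-\frac12)r_t+(9\kappa\sum_t|r_t|)^{1/2}$. This bound is nonnegative, because $\Cc_1$ contains both constants. So the scores $\frac12+(m+1)(g_t-\frac12)$ satisfy \eqref{eq:weighted} for $\Cc_m$ with parameter $\kappa_m=9(m+1)^2\kappa$.

Use these scorers, of which at most $S$ run at scale $S$. Then \eqref{eq:perlevel} holds again. For $\ell\in\luni$, take $m(s)=1$ and integrate. For $\ell\in\lbv$, both $L_{v(s)}(c^s)$ and the left side of \eqref{eq:perlevel} are at most $T$. So the left side is $O(m(s)\sqrt{\kappa T})$, and \eqref{eq:coarea} completes the proof. The statements about realized regret follow from the second part of Theorem~\ref{thm:merge}.
\end{proof}

\section{Offline Omniprediction}\label{sec:offline}

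\paragraph{Overview of the Algorithm:}
On the first $n$ samples, minimize the empirical $\lambda_u$-loss over $\Cc_m$, for every $u\in\{0,\frac1n,\dots,1\}$ and $m\in\{1,\dots,n\}$. By \eqref{eq:linear}, each of these is a weighted ERM problem. Call the minimizers $\hat c_{u,m}$, and let $\Fc$ be the set of them. On the other $n$ samples, run Algorithm~\ref{alg:merge} with one scorer $g_t=\hat c(x_t)$ for each $\hat c\in\Fc$, of complexity $\ln(3|\Fc|)$. On input $x$, the predictor $\hat p$ picks a round $t$ uniformly and forecasts as the algorithm would have done in round $t$ on context $x$. For $\luni$, only $m=1$ is used.

\begin{proof}[Proof of Theorem~\ref{res:offline}]
For a possibly randomized classifier $c$, let $\err_v(c)=\E_\Dc\lambda_v(c(x),y)$. If $\mathrm{FP}$ and $\mathrm{FN}$ are the probabilities of its two kinds of error, then $\sqrt{\err_v}$ is the Euclidean norm of $(\sqrt v\sqrt{\mathrm{FP}},\sqrt{1-v}\sqrt{\mathrm{FN}})$. So estimates of $\sqrt{\mathrm{FP}}$ and $\sqrt{\mathrm{FN}}$ give equally accurate estimates of $\sqrt{\err_v}$ for all $v$.

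By Sauer's lemma and the representation in the proof of Lemma~\ref{lem:ldim}, $\Cc_m$ has at most $2(2n+1)^{md}$ labelings of $2n$ points. Apply Lemma~\ref{lem:vc} to the error events of each $\Cc_m$, and let $u$ be the grid point nearest to $v$. With probability $1-\delta/2$, for all $v$, all $m\le n$ and all $c\in\Cc_m$,
\begin{equation}\label{eq:erm}
\sqrt{\err_v(\hat c_{u,m})}\le\sqrt{\err_v(c)}+O(\sqrt{m\eps_n}).
\end{equation}

Now condition on the first half of the sample. The scorer of $\hat c\in\Fc$ has $\Gamma(\hat c)\le0$, so $\hat c$ is $(O(\ln n),0)$-tracked. By Theorem~\ref{thm:merge}, every threshold rule $\tau$ at $v$ satisfies
\begin{equation}\label{eq:online}
\sqrt{L_v(\tau)/n}\le\sqrt{L_v(\hat c)/n}+O(\sqrt{\eps_n}).
\end{equation}

If $X_t\in[0,1]$ are adapted with conditional means $\mu_t$, then $\exp(\sum_t(\pm\theta(X_t-\mu_t)-\theta^2\mu_t))$ is a supermartingale for $0<\theta\le1$. So with probability $1-\delta'$, we have $|\sum_t(X_t-\mu_t)|\le\theta\sum_t\mu_t+\ln(2n/\delta')/\theta$ for all $\theta\in\{1,\frac12,\dots,\frac1n\}$. Choosing the best $\theta$ gives
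\[
\Big|\big(\textstyle\sum_tX_t\big)^{1/2}-\big(\sum_t\mu_t\big)^{1/2}\Big|\lesssim\sqrt{\ln(2n/\delta')}.
\]
All possible forecasts lie in a fixed set of size $\poly(n)$, on which there are $\poly(n)$ distinct threshold rules. Apply the inequality to $X_t=\one[y_t=y]\Pr_{p\sim P_t}[\tau(p)\ne y]$ for each rule and each $y$, and likewise to the errors of each $\hat c\in\Fc$. With probability $1-\delta/2$, the two square roots in \eqref{eq:online} are then within $O(\sqrt{\eps_n})$ of $\sqrt{\err_v(\tau\circ\hat p)}$ and $\sqrt{\err_v(\hat c)}$, respectively.

Combining this with \eqref{eq:erm} and squaring, we get for all $c\in\Cc_m$
\[
\err_v(\tau\circ\hat p)-\err_v(c)\lesssim\sqrt{m\eps_n\,\err_v(c)}+m\eps_n .
\]
This is trivially true for $m>n$ as well. Integrate over levels using \eqref{eq:levels} and \eqref{eq:coarea}, with $m(s)=1$ for $\luni$, and take the infimum over $h$.
\end{proof}

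\section{Lower Bounds}\label{sec:lower}

Our online bounds are tight even for one known loss. Part (a) below is classical (see \citealp{CFHHSW,FHMM}), and part (b) is a standard stopping argument. We include both for completeness.

\begin{proposition}\label{prop:lower}
Let $\ell(a,y)=|a-y|$, with $k_\ell(p)=\one[p>1/2]$, and fix any forecaster.
\begin{enumerate}
\item[(a)] Let $\Hc$ be the class of all $2^d$ Boolean functions on $d$ contexts. For every $L\ge0$, there is a sequence with $L^*_\ell\le L$ and $\max_h\Reg(\ell,h)\gtrsim\sqrt{dL}+d$.
\item[(b)] There are a class of two hypotheses and, for each $T$, an adaptive adversary such that the realized regret is at least $\frac14(\sqrt{L^*_\ell\ln\ln T}+\ln\ln T)$, with probability tending to $1$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Present each context $n=\max\{1,\lfloor L/d\rfloor\}$ times, with independent fair outcomes. Then $L^*_\ell\le L$ always. The expected loss of the forecaster is $nd/2$, and that of the best hypothesis is $nd/2-\Omega(d\sqrt n)$. Finally, $d\sqrt n\gtrsim\sqrt{dL}+d$.

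(b) Take two Boolean hypotheses that differ on one context and are both $0$ on another. Present the first context with independent fair outcomes. If the forecaster's realized loss after $t$ rounds is $(t+Z_t)/2$, then $Z_t$ is a simple random walk. By the theorem of \citet{DE}, $\max_{t\le T}Z_t/\sqrt{t\ln\ln T}\to\sqrt2$ in probability. So with probability tending to $1$, there is a first $t\le T$ with $Z_t\ge\sqrt{t\ln\ln T}$. From then on, present the second context with outcome $0$. Then $L^*_\ell\le t/2$, and the realized regret is at least $\frac12\sqrt{t\ln\ln T}$. Since $Z_t\le t$, we also have $t\ge\ln\ln T$, and the claim follows.
\end{proof}

\end{document}
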